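# Smoothness and real memory in noiseless Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-pass learner with $d-1$ real registers and continuously differentiable updates can recover a uniformly random unit vector in $\mathbb R^d$ exactly from $4d^3$ noiseless Gaussian linear measurements, with any prescribed probability less than one. For maps of class $C^{1,\alpha}$, $0\le\alpha\le1$, and $T\ge d$ measurements, the least number of registers that permits exact recovery with a prescribed probability in $(0,1)$ is $\Theta(d+\alpha d^2+d^3/T)$. The derivative bounds of the maps may depend on all these parameters.

## 1 Exact solutions and real registers

Gaussian elimination solves a stream of exact equations in $d$ unknowns after $d$ steps, and at its widest point it holds about $d^2/4$ real numbers. The Kaczmarz method holds only its current estimate and approaches the solution geometrically. A recent preprint of OpenAI [9] proves that learners with $O(d^2)$ bits cannot improve on the order of this rate, and notes that its theorem does not count real registers.

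We ask how many real registers are needed to reach the exact solution, and how this depends on the smoothness of the learner. Some regularity is necessary, since otherwise one register can hold the interleaved digits of all the data.

**Definition 1.1 (Real-register Gaussian regression).** Fix integers $d\ge3$ and $m,T\ge1$, and let $0\le\alpha\le1$. The signal $S$ is uniform on $S^{d-1}$. The rows $x_1,\dots,x_T$ are independent $N(0,I_d)$ vectors, independent of $S$, and $y_t=\langle x_t,S\rangle$. A $C^{1,\alpha}$ learner with $m$ registers and horizon $T$ starts at a fixed $W_0\in\mathbb R^m$ and computes
$$W_t=F_t(W_{t-1},x_t,y_t)\in\mathbb R^m,\qquad \widehat S=F_*(W_T)\in\mathbb R^d .$$
Each map is continuously differentiable on the whole Euclidean space of its arguments, and its derivative is locally $\alpha$-Hölder. Thus $C^{1,0}$ means $C^1$. An independent seed may select $W_0$ and the maps, provided the experiment is jointly measurable. Success means $\widehat S=S$.

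**Theorem 1.2 (Exact recovery without spare registers).** *Let $d\ge3$ and $0<\delta<1$. There is a deterministic learner with $d-1$ registers and horizon at most $4d^3$ that succeeds with probability at least $1-\delta$. Its maps have bounded derivatives and are $C^{1,\alpha}$ with $\alpha=1/(10d^2)$. Every $C^1$ learner with fewer registers has success probability zero.*

The state therefore needs no more coordinates than the answer. Asking for more smoothness, or for fewer samples, forces additional registers.

**Theorem 1.3 (Registers, smoothness and samples).** *There is an absolute $c>0$ with the following property. Let $T\ge d\ge3$, $0\le\alpha\le1$ and $0<\delta<1$. Let $m^*$ be the least number of registers of a $C^{1,\alpha}$ learner with horizon $T$ and success probability at least $1-\delta$. Then*
$$\max\Big\{d-1,\ \alpha\Big\lfloor\frac{d^2}8\Big\rfloor,\ \frac{c\,d^3}{T}\Big\}\ \le\ m^*\ \le\ d+20\alpha d^2+\frac{10\,d^3}{T}.$$

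In particular, $C^2$ learners need quadratically many registers for every finite horizon. Rounding the learner of Theorem 1.2 gives a statement in the bit model.

**Corollary 1.4 (Nearly minimal finite memory).** *For each $d\ge3$ there is $K_d$ such that the following holds for all $0<\epsilon\le1/10$. A finite-state learner in the sense of [9, Definition 1.1] attains angular error at most $\epsilon$, with uniform-prior probability at least $2/3$, using at most $4d^3$ samples and $(d-1)\log_2(1/\epsilon)+K_d$ bits. For this horizon, the memory is optimal up to an additive term depending only on $d$.*

**Corollary 1.5 (Every signal).** *If a seed is allowed, the preceding three results also hold when the success probability is required separately for every $s\in S^{d-1}$.*

We do not estimate the derivative bounds or $K_d$, and we make no claim of computational efficiency. The construction is guaranteed to succeed on a nowhere dense set of probability at least $1-\delta$. The absolute constants in Theorem 1.3 are not optimized.

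### 1.1 The register problem and earlier work

Steinhardt, Valiant and Wager [14] conjectured, and Raz [10] proved, that learning parities from subexponentially many samples requires quadratic memory. Sharan, Sidford and Valiant [11] obtained a precision lower bound for slightly noisy Gaussian regression. For exact labels and $O(d^2)$ bits, [9] proves the sample bound $\Omega(d\log(1/\epsilon))$. We use its quantitative form for the term $d^3/T$ in our lower bound. Farhat and Didehvar [4] study parity learners with just enough bits to store the answer, a discrete counterpart of the regime in Corollary 1.4.

Counting real numbers under a smoothness hypothesis is classical in distributed computation. Abelson [1] bounded the number of real messages by the rank of a matrix of mixed second derivatives, and Luo and Tsitsiklis [7] developed algebraic refinements. Cutting a long stream into two parts does not directly give such a bound here, because the later samples alone determine the signal.

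Jenkinson Alvarez [5] uses invariance of domain to find the dimension of a continuous state that supports exact ridge-regression updates after every history. Our learner answers only at the end, may discard equations, and may fail with small probability. Lipschitz regularity together with a small failure probability also appears in the analog compression theory of Wu and Verdú [16].

Several ingredients of our construction are known. Codes with zero derivative on a Cantor set are in the tradition of Whitney [15] and Kaufman [6]. Alberti [2] showed that a gradient can be prescribed outside a set of small measure, and Balogh [3] obtained Hölder versions. Lemma 3.1 is an explicit anisotropic instance of that phenomenon, built from a Riemann sum as in Young integration [17]. The schedule is a form of iterative refinement [8]. The last register is saved by using the fresh sample as side information, in the spirit of Slepian and Wolf [12]. On the lower-bound side, Lemma 5.2 is a continuous analogue of Raz's estimate for affine branching programs [10].

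### 1.2 Where the three scales come from

The following count is motivation only. At resolution $\rho$, a bounded set in $\mathbb R^m$ has at most about $\rho^{-m}$ distinguishable points. Hence about $\eta d^2$ registers can describe $d$ rows to accuracy $\rho^\eta$.

One refinement step with these rows should improve an estimate from accuracy $\rho^p$ to $\rho^{p+\eta}$. After about $1/\eta$ such steps the exponent reaches one. If this happens at all resolutions at once, the signal becomes a Lipschitz function of the state. The derivative of that function involves the rows, so it should be about $\eta$-Hölder. This suggests
$$m\approx d+\eta d^2,\qquad T\approx d/\eta,\qquad \alpha\approx\eta .$$

### 1.3 A construction on the successful runs

We prescribe the registers on a set of runs of large probability, by formulas that may mention the hidden signal. We then compare any two runs and verify Whitney's conditions for each new state as a function of the old state and the current sample. Whitney's extension theorem supplies the maps.

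Section 2 constructs the codes. Section 3 modifies a label so that it remains useful when its row is known only coarsely, and Section 4 assembles the learner. Section 5 proves the smoothness lower bound by attaching to each state a subspace of retained directions. Section 6 passes to finite precision and completes the proofs.

## 2 Digits on a set of large measure

Binary digits become regular functions once small neighborhoods of the dyadic rationals are removed. In Sections 2–4, constants written as $C$ or hidden in $\lesssim$ and $O(\cdot)$ may depend on all fixed parameters, but never on the points being compared.

Fix an integer $R\ge2$ and $0<\gamma<1/2$, and put
$$G=\{a\in[-2R,2R]:\ \operatorname{dist}(2^ja,\mathbb Z)\ge\gamma(j+1)^{-2}\text{ for all }j\ge0\}.$$
The $j$th condition removes a fraction $2\gamma(j+1)^{-2}$ of the interval, so
$$\big|[-2R,2R]\setminus G\big|\le16R\gamma. \tag{1}$$

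Write $[a]_j=2^{-j}\lfloor2^ja\rfloor$, applied coordinatewise to vectors. For distinct $a,a'$ with coordinates in $G$, let $\lambda(a,a')=2^{-j}$, where $j\ge0$ is least with $[a]_j\ne[a']_j$. Set $\lambda(a,a)=0$. For every $0<\beta<1$,
$$\|a-a'\|\le C\lambda(a,a'),\qquad \lambda(a,a')\le C_\beta\|a-a'\|^\beta. \tag{2}$$
The first bound holds because the points share a dyadic cube of side $2^{1-j}$ when $j\ge1$, and are bounded when $j=0$. For the second, a multiple of $2^{-j}$ separates them in some coordinate, so $\|a-a'\|\ge\gamma2^{-j}(j+1)^{-2}$.

For $a\in G$, write $a+2R=\sum_jb_j(a)2^{-j}$ in binary. The index $j$ is bounded below in terms of $R$. For $0<p<1$, define
$$c_p(a)=\sum_j b_j(a)2^{-j/p}.$$

**Lemma 2.1 (Digit codes).** *For $a,a'\in G$,*
$$C^{-1}\lambda(a,a')^{1/p}\le|c_p(a)-c_p(a')|\le C\lambda(a,a')^{1/p}. \tag{3}$$
*Let $N\ge1$ be an integer, $\eta=1/(2N)$ and $I\subset\{0,\dots,N-1\}$. Put $v=\sum_{k\in I}4^{-k}c_\eta(a_k)$ with $a_k\in G$, and define $v'$ likewise. Then*
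$$\lambda(a_k,a_k')\le C|v-v'|^\eta\qquad(k\in I). \tag{4}$$

*Proof.* Since $2^{-1/p}<1/2$, the first differing digit contributes more than all later digits together, by a fixed factor. This gives (3).

The number $v$ has the base-four digit $b_j(a_k)$ in place $Nj+k$, and zeros elsewhere. Two such numbers whose digits first differ in place $h$ are at distance at least $\frac23 4^{-h}$. If $\lambda(a_k,a_k')=2^{-j}$, then $h\le Nj+N-1$. This gives (4). $\square$

When two points $\omega,\omega'$ are compared, we write $\Delta f=f(\omega)-f(\omega')$.

**Lemma 2.2 (Extension from a set of runs).** *Let $\Omega$ be a set and $0<\alpha<1$. Let $z:\Omega\to\mathbb R^a$, $f:\Omega\to\mathbb R^b$ and $L:\Omega\to\mathbb R^{b\times a}$ be bounded. Suppose that every pair $\omega,\omega'$ satisfies, with $\rho=\|\Delta z\|$,*
$$\|\Delta f-L(\omega)\Delta z\|\le C\rho^{1+\alpha},\qquad\|\Delta L\|\le C\rho^\alpha. \tag{5}$$
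*Then $f=F\circ z$ for a $C^{1,\alpha}$ map $F:\mathbb R^a\to\mathbb R^b$ with bounded derivative.*

*Proof.* The case $\rho=0$ shows that $f$ and $L$ are functions of $z$. They extend by continuity to the closure of $z(\Omega)$, where (5) persists. These are the hypotheses of Whitney's extension theorem in its Hölder form [13, Chapter VI, Theorem 4]. $\square$

By boundedness, (5) is automatic for pairs with $\rho$ above a fixed positive constant.

## 3 A label that tolerates an inaccurate row

The label $\langle x,s\rangle$ changes to first order when $x$ changes. On $G^d\times G^d$ we can replace it by a function that has the same first-order dependence on $s$ and, when $p>0$ below, none on $x$.

**Lemma 3.1 (Corrected label).** *Let $0\le p<1$, $0<\eta<1$ and $\tau>0$. There is a Borel function $\phi:G^d\times G^d\to\mathbb R$ with $|\phi(x,s)-\langle x,s\rangle|\le1$ such that*
$$|\phi(x,s)-\phi(x,s')-\langle x,s-s'\rangle|\le\min\{\tau\|s-s'\|,\ \lambda(s,s')^{1+\eta/p}\}, \tag{6}$$
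$$|\phi(x,s)-\phi(x',s)|\le C\lambda(x,x')^{1+p/\eta}. \tag{7}$$
*For $p=0$, the right side of (6) is read as zero.*

*Proof.* For $p=0$, take $\phi(x,s)=\langle x,s\rangle$ and use (2).

Otherwise put $\theta=\eta/p$. Let $D_0(s)=[s]_0$ and $D_j(s)=[s]_j-[s]_{j-1}$, so that $s=\sum_jD_j(s)$ and $\|D_j(s)\|\le C2^{-j}$. For a positive integer $J$, put $\ell(j)=J+\lceil\theta j\rceil$ and
$$\phi(x,s)=\sum_{j\ge0}\langle[x]_{\ell(j)},D_j(s)\rangle .$$
Then
$$\langle x,s\rangle-\phi(x,s)=\sum_{j\ge0}\langle x-[x]_{\ell(j)},D_j(s)\rangle .$$
The $j$th term of this series is at most $C2^{-J}2^{-(1+\theta)j}$ in modulus, with $C$ independent of $J$.

If $\lambda(s,s')=2^{-h}$, the terms with $j<h$ agree for $s$ and $s'$. The left side of (6) is therefore at most $C2^{-J}\lambda(s,s')^{1+\theta}$. Also $\lambda(s,s')^{1+\theta}\le C\|s-s'\|$ by (2). A sufficiently large $J$ gives both (6) and the uniform bound. Fix such a $J$.

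Now let $\lambda(x,x')=2^{-h}$. In the series defining $\phi$, the terms with $\ell(j)<h$ agree for $x$ and $x'$. Every other term has $j\ge(h-J-1)/\theta$ and $\|[x]_{\ell(j)}-[x']_{\ell(j)}\|\le C2^{-h}$. Summing gives the bound $C2^{-h}2^{-(h-J-1)/\theta}$, which is (7). $\square$

If $\lambda(s,s')\lesssim\rho^p$ and $\lambda(x,x')\lesssim\rho^\eta$, both errors are $O(\rho^{p+\eta})$. This is the gain made in one round.

## 4 From one round to exact recovery

Each round uses half of the gain $\eta$ to advance the exponent. The other half provides the Hölder continuity of the derivatives.

**Proposition 4.1 (The learner).** *Let $d\ge3$ and $N\ge1$ be integers, and let $0<\delta<1$. There is a deterministic $C^{1,\alpha}$ learner with bounded derivatives, success probability at least $1-\delta$, and*
$$m=d-2+\Big\lceil\frac{d(d-2)}N\Big\rceil,\qquad T=d+4N(d-1),\qquad\alpha=\frac1{10N}.$$

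The proof occupies this section. Put $n=d-1$ and $\eta=1/(2N)$, so that $\alpha=\eta/5$. Fix $0<\beta<1$ with
$$\beta^2(1+\eta/4)\ge1+\alpha. \tag{8}$$

### 4.1 The successful runs

The first $d$ samples are preliminary. The rest form $4N$ rounds of $n$ samples, indexed in order by
$$p=0,\ \eta/2,\ \eta,\ \dots,\ 1-\eta/2 .$$
Put $\bar p=1$ in the last round and $\bar p=p+3\eta/4<1$ in the others. In every round, $p<\bar p\le\min\{1,p+\eta\}$.

Within a round, rename the samples $(x_1,y_1),\dots,(x_n,y_n)$. For $1\le i\le n$, let $B_i$ be the $d\times d$ matrix with rows
$$x_1,\dots,x_i,\quad e_i,\dots,e_{n-1},\quad s .$$
The coordinate vectors are absent when $i=n$. If $s_d\ne0$, the rows $e_i,\dots,e_{n-1},s$ are independent. Hence $B_i$ is almost surely invertible.

Choose an integer $R\ge2$ such that the following holds with probability at least $1-\delta/3$.

**(G1)** All row entries and labels have modulus at most $R$, and $|s_d|\ge1/R$. The matrix of preliminary rows, and every $B_i$ in every round, has an inverse of operator norm at most $R$.

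The row entries, labels and coordinates of $s$ have densities. By (1), we can choose $\gamma$ so that $16RT\gamma\le\delta/3$ and imposing the next condition loses probability at most $\delta/3$.

**(G2)** All row entries, labels and coordinates of $s$ lie in $G$.

For each round, take $\phi$ from Lemma 3.1 with that round's $p$ and with $\tau=1/(4Rd)$. Write $\phi_i=\phi(x_i,s)$. On (G1) and (G2) we have $|\phi_i|\le R+1$. For $\zeta$ uniform on $[0,1]$, the number $\phi_i+\zeta$ therefore misses $G$ with probability at most $16R\gamma$. By Fubini's theorem we can fix $\zeta$ so that the last condition also loses at most $\delta/3$.

**(G3)** Every $\phi_i+\zeta$, in every round, lies in $G$.

Let $\Omega$ be the set of runs, meaning signals together with all $T$ rows, that satisfy (G1)–(G3). It has probability at least $1-\delta$.

### 4.2 The contents of the registers

There are $n-1$ *working registers* and $\lceil d(n-1)/N\rceil$ *row registers*. All are zero during the preliminary steps. Before step $i$ of a round they are as follows.

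- Working register $l<i$ holds $c_{\bar p}(\phi_l+\zeta)$. In the last round it holds $\phi_l$ instead.
- Working register $l\ge i$ holds $c_p(s_l)$. In the first round it holds zero instead.
- The row registers hold the entries of $x_1,\dots,x_{i-1}$, at most $N$ to a register, in fixed slots of the sum in Lemma 2.1.

Thus a step $i<n$ overwrites working register $i$ and adds the codes of $x_i$ to the row registers. Step $n$ of any round but the last clears the row registers and writes $c_{p+\eta/2}(s_l)$ in each working register $l$. Step $n$ of the last round will produce $s$.

The state also carries a *tag*, which lists the truncations $([x_t]_h,[y_t]_h)$ of the preliminary samples read so far. Let $X$ and $y$ denote the preliminary rows and labels. For two runs in $\Omega$ we have $X\Delta s=\Delta y-(\Delta X)s'$. By (G1), we can therefore fix $h$ so large that equal complete tags imply
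$$\|\Delta s\|\le\frac1{2R}. \tag{9}$$

The tag takes finitely many values on $\Omega$, and the registers are bounded. Number the tags by integers, and add a large fixed multiple of the tag number to the first register. States with different tags are then at distance at least one, while differences between states with equal tags are unchanged. So the tag needs no register of its own.

### 4.3 Comparing two runs

Fix a step, let $z$ consist of the incoming state and the current sample, and put $\rho=\|\Delta z\|$. This is bounded on $\Omega\times\Omega$, so $\rho^a\lesssim\rho^b$ whenever $a\ge b\ge0$. We read $\rho^0$ as one.

At a preliminary step, the two outgoing states agree unless the outgoing tags differ. In that case either the incoming tags differ or the current samples have $\lambda\ge2^{-h}$. Either way $\rho\gtrsim1$. Hence (5) holds with $L=0$.

At later steps it suffices to consider runs with equal tags.

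**Lemma 4.2 (The signal determined by an input).** *At step $i$ of a round, two runs in $\Omega$ with equal tags satisfy*
$$\|\Delta s\|\lesssim\rho^p,\qquad\text{and}\qquad\|\Delta s\|\lesssim\rho^{\bar p}\ \text{ if }i=n. \tag{10}$$
*Moreover, for $l\le i$,*
$$\lambda(x_l,x_l')\lesssim\rho^\eta,\qquad\Delta\phi_l=\langle x_l,\Delta s\rangle+O(\rho^{\beta(p+\eta)}). \tag{11}$$

*Proof.* The first bound in (11) follows from (4) for $l<i$ and from (2) for $l=i$. We next bound each entry of $B_i\Delta s$.

For $l<i$, the working register gives $|\Delta\phi_l|\lesssim\rho^{\bar p}$. This is immediate in the last round and follows from (2) and (3) in the others. By (7),
$$|\phi(x_l,s')-\phi(x_l',s')|\lesssim\rho^{p+\eta}. \tag{12}$$
The first alternative in (6) now gives
$$|\langle x_l,\Delta s\rangle|\le\tau\|\Delta s\|+C\rho^{\bar p}.$$

The current sample gives
$$\langle x_i,\Delta s\rangle=\Delta y_i-\langle s',\Delta x_i\rangle=O(\rho). \tag{13}$$
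For $i\le l\le n-1$, we have $|\Delta s_l|\lesssim\rho^p$, by (2) and (3) if $p>0$ and trivially if $p=0$. Finally, both signals are unit vectors, so (9) gives
$$\langle s,\Delta s\rangle=\tfrac12\|\Delta s\|^2\le\|\Delta s\|/(4R).$$

Sum these bounds and use $\|B_i^{-1}\|\le R$ and $\tau=1/(4Rd)$. The result is
$$\|\Delta s\|\le\tfrac12\|\Delta s\|+C\rho^{\bar p}+C\rho^p\,\mathbf 1_{\{i<n\}},$$
which proves (10).

By (2), it follows that $\lambda(s,s')\lesssim\rho^{\beta p}$. The second alternative in (6), together with (12), which also holds for $l=i$, completes (11). $\square$

*Proof of Proposition 4.1.* We verify (5) coordinate by coordinate. It is immediate for registers that are copied or cleared. Five cases remain, and (8) controls the exponent in each.

*Adding a row.* By (2) and (3), the codes added in the two runs differ by $O(\rho^{2N\beta})=O(\rho^{1+\alpha})$. Let $L$ copy the old row register.

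*Step $i<n$ before the last round.* Here $p+\eta\le1$, so (11) and (13) give $|\Delta\phi_i|\lesssim\rho^{\beta(p+\eta)}$. By (G3), (2) and (3),
$$|\Delta c_{\bar p}(\phi_i+\zeta)|\lesssim\rho^{\beta^2(p+\eta)/\bar p}\lesssim\rho^{1+\alpha},$$
because $(p+\eta)/\bar p\ge1+\eta/4$. Take $L=0$.

*Step $n$ before the last round.* By (10), (2) and (3),
$$|\Delta c_{p+\eta/2}(s_l)|\lesssim\rho^{\beta\bar p/(p+\eta/2)}\lesssim\rho^{1+\alpha},$$
because $\bar p/(p+\eta/2)\ge1+\eta/4$. Take $L=0$.

*Step $i<n$ of the last round.* Now $p+\eta=1+\eta/2$ and $p\ge\alpha$. Equations (10), (11) and (13) give
$$\Delta\phi_i=\Delta y_i-\langle s,\Delta x_i\rangle+O(\rho^{1+\alpha}).$$
The linear part defines $L$. It satisfies $\|\Delta L\|=\|\Delta s\|\lesssim\rho^\alpha$.

*Step $n$ of the last round.* Here $\|\Delta s\|\lesssim\rho$. Hence $\langle s,\Delta s\rangle=O(\rho^2)$, and (11) and (13) give
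$$\Delta s=B_n^{-1}\big(\Delta\phi_1,\dots,\Delta\phi_{n-1},\ \Delta y_n-\langle s,\Delta x_n\rangle,\ 0\big)^{\mathsf T}+O(\rho^{1+\alpha}).$$
Each $\Delta\phi_l$ is a coordinate of $\Delta z$, so this defines a bounded $L$. By (2) and (11), $\|\Delta B_n\|\lesssim\rho^\eta$. The inverses are bounded, so $\|\Delta L\|\lesssim\rho^\eta\lesssim\rho^\alpha$.

Lemma 2.2 supplies every transition but the last, and a $C^{1,\alpha}$ map of the last input that equals $s$ on $\Omega$. The set $\{s\in S^{d-1}:|s_d|\ge1/R\}$ is compact and omits $e_1$. Stereographic projection from $e_1$ therefore agrees on it with a smooth compactly supported map $\mathbb R^d\to\mathbb R^n$.

The last transition composes these two maps and writes the result in the first $n\le m$ registers. The output map is inverse stereographic projection of those registers. By induction on the sample index, every run in $\Omega$ follows the prescribed states and ends with $\widehat S=S$. $\square$

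## 5 Directions retained by a state

We now bound the number of registers from below, whatever the horizon. We define the directions in which a state must already carry the signal, because its future samples do not supply them. A Hölder derivative limits the dimension of this family of subspaces, while the randomness of the rows forces the family to be large.

Fix a deterministic $C^{1,\alpha}$ learner with $\alpha>0$ and positive success probability, and put $n=d-1$. One of the hemispheres $\pm s_d>0$ carries positive success probability. Parametrize it as $s=\iota(u)$, where $u\in\mathbb R^n$ lists the first $n$ coordinates.

### 5.1 A subspace defined by successful futures

For a state $w$ at time $t$ and future rows $f=(x_{t+1},\dots,x_T)$, run the remaining steps with signal $\iota(u)$. Let $H_t(w,u,f)$ be the first $n$ coordinates of the output. This is a $C^{1,\alpha}$ function. Call $f$ *successful* at $(w,u)$ if $H_t(w,u,f)=u$. Set
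$$P_t=I_n-\partial_uH_t,\qquad\Sigma_t(w,u)=\mathbb E_f\Big[\mathbf 1_{\{H_t=u\}}\frac{P_t^{\mathsf T}P_t}{1+\|P_t\|^2}\Big],$$
where the derivative holds $w$ and $f$ fixed.

Let $V_t(w,u)$ be the range of $\Sigma_t(w,u)$. It is a Borel function of $(w,u)$. It is also the smallest subspace containing the rows of $P_t(w,u,f)$ for almost every successful $f$.

**Lemma 5.1 (Properties of the retained subspace).**

(a) *$V_0(W_0,u)=\{0\}$ for almost every $u$, and $V_T(w,u)=\mathbb R^n$ whenever $H_T(w,u)=u$.*

(b) *For all $w,u$ and $t\ge1$, and almost every $x$,*
$$V_t\big(F_t(w,x,\langle x,\iota(u)\rangle),u\big)\subset V_{t-1}(w,u)+\mathbb R\,D\iota(u)^{\mathsf T}x .$$

(c) *Fix $t$, $u$ and a Borel probability measure $\mu$ on $\mathbb R^m$. There are locally $\alpha$-Hölder maps $g_1,g_2,\ldots:\mathbb R^m\to\mathbb R^n$ such that, for $\mu$-almost every $w$, some of the vectors $g_j(w)$ form a basis of $V_t(w,u)$.*

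*Proof.* The derivative of a $C^1$ map vanishes almost everywhere on its zero set. Applied to $(u,f)\mapsto u-H_0(W_0,u,f)$, this gives the first part of (a). The second part holds because $P_T=I_n$.

For (b), put $w'=F_t(w,x,\langle x,\iota(u)\rangle)$. Then $H_{t-1}(w,u,(x,f))=H_t(w',u,f)$, so the two notions of success agree. The chain rule gives
$$P_t(w',u,f)=P_{t-1}(w,u,(x,f))+(\partial_wH_t\,\partial_yF_t)\,x^{\mathsf T}D\iota(u).$$
By Fubini's theorem, for almost every $x$, the rows of the first term on the right lie in $V_{t-1}(w,u)$ for almost every successful $f$. The rows of the second term are multiples of $x^{\mathsf T}D\iota(u)$. This proves (b).

For (c), draw independent futures $f_1,f_2,\dots$, and first fix $w$. Almost surely, the rows of $P_t(w,u,f_j)$ lie in $V_t(w,u)$ for every successful $f_j$. They also span it, because the corresponding empirical averages converge to $\Sigma_t(w,u)$. By Fubini's theorem, one fixed sequence has both properties for $\mu$-almost every $w$. Take the maps $g_j$ to be all the rows of the maps $w\mapsto P_t(w,u,f_j)$. $\square$

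### 5.2 Small balls of subspaces

Write $\Pi_V$ for orthogonal projection onto $V$. The next estimate permits arbitrary adapted choices of which directions to discard.

**Lemma 5.2 (Approaching a fixed subspace).** *Let $(V_t)$ be subspaces of $\mathbb R^n$ adapted to a filtration $(\mathcal F_t)$, with $V_0=\{0\}$ and $V_t\subset V_{t-1}+\mathbb R\xi_t$ almost surely. Suppose each $\xi_t$ is standard Gaussian and independent of $\mathcal F_{t-1}$. Let $\kappa\ge1$ be an integer and $0<\nu<n+1-2\kappa$. Put $A_t=\{\dim V_j<\kappa\text{ for all }j<t\}$. Then every $\kappa$-dimensional subspace $Z$ satisfies*
$$\mathbb P\big(A_t,\ \|\Pi_{V_t}-\Pi_Z\|_{\rm op}\le r\big)\le C^t r^{\kappa\nu}\qquad(r>0),$$
*where $C$ depends only on $n,\kappa,\nu$.*

*Proof.* Let the columns of $U$ be an orthonormal basis of $Z$, and define
$$\Gamma(V)=\det(U^{\mathsf T}\Pi_{V^\perp}U)^{1/2}.$$
Then $\Gamma(\{0\})=1$, and passing to a subspace of $V$ cannot decrease $\Gamma$.

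Suppose $\dim V<\kappa$ and $\Gamma(V)>0$. For standard Gaussian $\xi$, the vector $e=\Pi_{V^\perp}\xi/\|\Pi_{V^\perp}\xi\|$ is uniform on the unit sphere of $V^\perp$. Adding $\xi$ to $V$ subtracts $ee^{\mathsf T}$ from $\Pi_{V^\perp}$. The determinant formula for a rank-one update gives
$$\Gamma(V+\mathbb R\xi)=\Gamma(V)\operatorname{dist}(e,\Pi_{V^\perp}Z).$$

The space $\Pi_{V^\perp}Z$ has dimension $\kappa$, and its codimension $k$ in $V^\perp$ is at least $n+1-2\kappa>\nu$. The squared distance has the $\mathrm{Beta}(k/2,\kappa/2)$ law, so the distance has a finite moment of order $-\nu$.

Since $A_t\in\mathcal F_{t-1}$ and $A_t\subset A_{t-1}$, induction yields
$$\mathbb E\big[\mathbf 1_{A_t}\Gamma(V_t)^{-\nu}\big]\le C^t .$$
If $\|\Pi_V-\Pi_Z\|_{\rm op}\le r$, then $\|\Pi_{V^\perp}U\|_{\rm op}\le r$, and hence $\Gamma(V)\le r^\kappa$. Markov's inequality finishes the proof. $\square$

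**Proposition 5.3 (The cost of smoothness).** *Every $C^{1,\alpha}$ learner with positive success probability has $m\ge\max\{d-1,\ \alpha\lfloor d^2/8\rfloor\}$.*

*Proof.* Fix a seed with positive conditional success probability. The image of the locally Lipschitz map $F_*$ has Hausdorff dimension at most $m$, and it contains a subset of the sphere of positive measure. Thus $m\ge d-1$. For the other bound, assume $\alpha>0$.

Fix $u$ with $V_0(W_0,u)=\{0\}$ and positive success probability for the signal $\iota(u)$. Choose an invertible matrix $Q$ for which $\xi_t=QD\iota(u)^{\mathsf T}x_t$ is standard Gaussian. By Lemma 5.1(b), the process $V_t=QV_t(W_t,u)$ satisfies the hypotheses of Lemma 5.2.

Let $\kappa$ be an integer nearest to $d/4$. Then
$$\kappa(d-2\kappa)=\frac{d^2}8-2\Big(\kappa-\frac d4\Big)^2=\Big\lfloor\frac{d^2}8\Big\rfloor\ge1 .$$
On success, $\dim V_t$ goes from $0$ to $n$ and rises by at most one at each step. So for some $t$, the event $A_t\cap\{\dim V_t=\kappa\}$ has positive probability.

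Apply Lemma 5.1(c) to the law of $W_t$. By countable additivity, there are $\kappa$ fixed maps among the $Qg_j$ and a bounded Borel set $K\subset\mathbb R^m$ with the following properties:

- $\mathbb P(A_t,\ W_t\in K)>0$;
- for $w\in K$, these maps give a basis of $QV_t(w,u)$ whose Gram determinant is bounded away from zero.

The projection onto $QV_t(w,u)$ is therefore $\alpha$-Hölder on $K$.

Cover $K$ by $O(r^{-m})$ subsets of diameter at most $r$. On each, the projection lies within $O(r^\alpha)$ of a fixed projection of rank $\kappa$. For $0<\nu<d-2\kappa$, Lemma 5.2 gives
$$0<\mathbb P(A_t,\ W_t\in K)=O(r^{\alpha\kappa\nu-m})\qquad(r\downarrow0).$$
Hence $m\ge\alpha\kappa\nu$. Let $\nu$ increase to $d-2\kappa$. $\square$

## 6 Finite precision and the main theorems

A $C^1$ learner can be simulated by rounding its state after each step. This connects our model with the bit model in both directions: it transfers the lower bound of [9] to real registers, and our construction to finite memory.

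**Lemma 6.1 (Rounding).** *Suppose a deterministic $C^1$ learner with $m$ registers and horizon $T$ succeeds with probability greater than $p_0$. There is $K$ such that, for every $0<\epsilon\le1/10$, a finite-state learner with horizon $T$ and at most $m\log_2(1/\epsilon)+K$ bits has angular error at most $\epsilon$ with probability at least $p_0$.*

*Proof.* Choose $R$ so that, with probability at least $p_0$, the learner succeeds and all rows have norm at most $R$. Choose a closed ball containing the unit neighborhoods of all states that arise from such rows. On this ball, and for such samples, all the maps are $\Lambda$-Lipschitz in the state for some $\Lambda\ge1$.

For $0<h<1$, the ball has an $h$-net with $O(h^{-m})$ points. Replace the initial state, and the result of each transition, by its nearest net point, breaking ties in a fixed order. These rules are Borel.

By induction, the state error at time $t$ is at most $h(1+\Lambda+\dots+\Lambda^t)$, as long as this is at most one. Take $h$ to be a sufficiently small fixed multiple of $\epsilon$. On the chosen event, the output is then within $\epsilon/2$ of $S$. Normalize it, assigning a fixed unit vector if it is zero. The angular error is at most $\arcsin(\epsilon/2)\le\epsilon$. $\square$

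We use the following result [9, Proposition 5.3]. There are absolute constants $C_0,d_0$ such that, for $d\ge d_0$ and $0<\epsilon\le1/10$, every finite-state learner with $M$ bits and horizon $T$ satisfies, under the uniform prior,
$$\mathbb P\{\arccos\langle\widehat S,S\rangle\le\epsilon\}\le\Big[2\epsilon\exp\Big(C_0\Big(1+\frac M{d^2}\Big)\Big\lceil\frac Tq\Big\rceil\Big)\Big]^{(d-1)/2},\qquad q=\Big\lfloor\frac{d-1}8\Big\rfloor. \tag{14}$$
This estimate places no restriction on $M$.

*Proof of Theorem 1.2.* Take $N=d(d-2)$ in Proposition 4.1. Then $m=d-1$, the horizon is $d+4d(d-1)(d-2)\le4d^3$, and $1/(10N)\ge1/(10d^2)$. Proposition 5.3 gives the last assertion. $\square$

*Proof of Theorem 1.3.* Proposition 5.3 gives the first two lower bounds. For the third, fix a seed with positive success probability, and apply Lemma 6.1 with some $p_0>0$.

Suppose $d\ge\max\{d_0,16\}$. Insert $M\le m\log_2(1/\epsilon)+K$ in (14), take logarithms, divide by $\log(1/\epsilon)$, and let $\epsilon\downarrow0$. This gives
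$$C_0\,m\,\lceil T/q\rceil\ge d^2\log2 .$$
Since $q\ge d/16$ and $T\ge d$, we have $\lceil T/q\rceil\le17T/d$. Thus $m\ge cd^3/T$. In the finitely many remaining dimensions, $d^3/T\le d^2$ is bounded, so the inequality holds after decreasing $c$.

For the upper bound, put
$$N=\Big\lfloor\min\Big\{\frac1{10\alpha},\ \frac T{5d}\Big\}\Big\rfloor,$$
with $1/0=\infty$. If $N\ge1$, Proposition 4.1 gives a $C^{1,\alpha}$ learner with horizon at most $5Nd\le T$. It ignores any further samples. Since $\lfloor v\rfloor\ge v/2$ for $v\ge1$, its number of registers is at most
$$d+\frac{d^2}N\le d+20\alpha d^2+\frac{10d^3}T .$$

If $N=0$, the claimed bound exceeds $d(d+1)$. Store the first $d$ samples $(X,y)$ unchanged. As output, use a smooth map equal to $X^{-1}y$ on a compact set of invertible systems with probability at least $1-\delta$. $\square$

*Proof of Corollary 1.4.* Apply Lemma 6.1, with $p_0=2/3$, to the learner of Theorem 1.2 with $\delta=1/4$.

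Conversely, for each seed a finite-state learner has at most $(T+1)2^M$ output laws, one for each terminal state and stopping index. Each has average success at most $\epsilon^{d-1}$ against the uniform prior [9, Lemma 2.1]. Success probability $2/3$ therefore requires
$$M\ge(d-1)\log_2(1/\epsilon)-\log_2\big(3(T+1)/2\big).\qquad\square$$

*Proof of Corollary 1.5.* Let the seed be a Haar-distributed orthogonal matrix $O$. Run the learner on the samples $(Ox_t,y_t)$, and apply $O^{\mathsf T}$ to its output. For each fixed $s$, the signal $Os$ is uniform, and the rows $Ox_t$ are standard Gaussian and independent of it. Each upper bound thus holds for every signal. The lower bounds follow by averaging an every-signal guarantee over the sphere. $\square$
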